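# A Sharp Threshold for Predetermined Step-sizes in Inhomogeneous Statistical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with an exponentially increasing step-size converges linearly at a degenerate minimum when the loss is equally flat in all directions, or is a sum of powers of the coordinates. Ho, Ren, Sanghavi, Sarkar and Ward left the remaining, inhomogeneous case open. We study a class of locally convex losses with two orders of flatness whose ratio is $q$, and find a sharp threshold at $q=2$. For $q\le2$, restarting the exponential schedule reaches accuracy $\epsilon$ in $O(\log^2(1/\epsilon))$ iterations. No local guarantee can do better on their open example, which has $q=2$. For every $q>2$, we construct one convex loss on $\mathbb R^3$ on which every predetermined schedule of nonnegative step-sizes needs $\epsilon^{-\Omega(q-2)}$ iterations from its worst initialization. This holds even if the schedule is designed for that loss and accuracy, and the best iterate is returned. The exponent is optimal up to a universal factor. Consequently, there are singular statistical models in which no such schedule reaches the statistical radius in fewer than polynomially many iterations.

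## 1 Introduction

We consider gradient descent (GD) with a *predetermined schedule*,
$$\theta^{t+1}=\theta^t-\eta_t\nabla f(\theta^t),\qquad \eta_t\ge0 .$$
The step-sizes may depend on the loss $f$ and on the target accuracy, but not on the initialization $\theta^0$. Throughout, the minimizer is $\theta^*=0$ and $f(0)=0$.

Ho et al. [1] studied the choice $\eta_t=\eta/\beta^t$, called exponential step size gradient descent (EGD). They assume that $f$ is locally convex and *homogeneous*, meaning that for some $\alpha>0$,
$$\lambda_{\max}(\nabla^2f(\theta))\lesssim\|\theta\|^{\alpha},\qquad \|\nabla f(\theta)\|\gtrsim f(\theta)^{1-1/(\alpha+2)}. \tag{1}$$
Under (1), EGD converges linearly while fixed-step GD converges polynomially. In singular statistical models with sample size $n$, this replaces a power of $n$ by $\log n$ in the iteration count.

**Inhomogeneous losses.** Appendix E of [1] observes that EGD also converges linearly on diagonal losses $\sum_i|\theta_i|^{k_i}$ with unequal orders $k_i>2$. It leaves the non-diagonal case open, with the example $(\theta_1^2+\theta_2^4)^2$. The difficulty is that a step long enough to move the flat coordinate destabilizes the steep one. We ask whether any predetermined schedule can keep the exponential speed-up on such losses.

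**Contribution.** Let $q>1$ be the ratio of the two orders of flatness.

**1. A polynomial barrier for $q>2$.** Our main result is a fixed convex loss on $\mathbb R^3$ on which every schedule needs $\Omega(\epsilon^{-(q-2)/40})$ iterations. At its minimizer, this loss is asymptotic to a diagonal loss on which EGD converges linearly.

Polynomial lower bounds for predetermined schedules are classical for quadratics [6] and have recently been developed for smooth convex losses [7–11]. Those bounds are worst-case over a function class, so the hard loss may depend on the schedule. Here the loss and the dimension are fixed first. No quadratic can serve, since a known positive definite quadratic on $\mathbb R^d$ is minimized in $d$ steps. We know of no earlier polynomial lower bound against all schedules for one convex loss in finite dimension.

**2. The rate for $q\le2$.** Restarted EGD needs $O(\log^2(1/\epsilon))$ iterations, and this is optimal on the example of [1].

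Alternating long steps with short corrective steps is an established idea. Kelner et al. [3] use it for multiscale strongly convex losses. Davis, Drusvyatskiy and Jiang [4] obtain $O(\log^2(1/\epsilon))$ under fourth-order growth with adaptive long steps. Clément and Steinerberger [5] analyze adaptively restarted exponential steps at nondegenerate minima. Ren et al. [2] avoid the steep coordinate in a mixture model by solving for it before running EGD.

**3. Statistical consequences.** For $q\le2$, the statistical radius is reached in $O(\log^2n)$ iterations. For each $q>2$, there is a Gaussian model in which every schedule needs a power of $n$.

**Organization.** Section 2 gives the optimization results, Section 3 the statistical results, and Section 4 concludes. Proofs are in Appendices A and B.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(0,\rho)$ for the closed ball, and $s_+=\max\{s,0\}$. Positive constants $c,C$ may depend on the loss, but never on the accuracy or the schedule. A *run* is the sequence of iterates from one initialization.

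## 2 Optimization Rates for Predetermined Step-sizes

Write $\theta=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, where $y$ is the flatter block. Fix $\alpha>0$ and $q>1$, and put
$$|\theta|_q=\max\{\|x\|,\|y\|^q\},\qquad k=\alpha+2,\qquad p=qk .$$

**(A.1) (Two orders of flatness)** On some ball $\mathbb B(0,\rho)$, the loss $f$ is convex and $C^2$, and for constants $c_1,c_2>0$,
$$\lambda_{\max}(\nabla^2f(\theta))\le c_1|\theta|_q^{\alpha},\qquad c_2|\theta|_q^{k}\le f(\theta)\le c_1|\theta|_q^{k},\qquad \nabla_yf(x,0)=0 .$$

Thus $f$ has order $k$ in $x$ and order $p$ in $y$. At $q=1$, the first two conditions would amount to (1). The third holds whenever $f$ is even in $y$. The example $(x^2+y^4)^2$ satisfies (A.1) with $\alpha=q=2$.

Like (1), the assumption is local, so a guarantee derived from it must cover every extension of $f$ outside the ball. For the lower bounds we fix a smooth convex function $\Psi$ on $[0,\infty)$ with $\Psi=0$ on $[0,1]$ and $\Psi'(s)=e^s$ for $s\ge2$. Adding $\Psi(\|\theta\|)$ to a loss preserves convexity and changes nothing in the unit ball.

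### 2.1 When $q\le2$

*Restarted EGD* has positive parameters $s_0,r_0,a,K,M$ and $\beta\in(0,1)$. For $r=r_0,\beta r_0,\beta^2r_0,\dots$, stage $r$ consists of:

1. steps of size $as^{-\alpha}$ for $s=s_0,\beta s_0,\beta^2s_0,\dots$, as long as $s\ge Kr^q$;
2. $\lceil Mr^{-2(q-2)_+}\rceil$ steps of size $a(Kr^q)^{-\alpha}$;
3. one step of size $ar^{2-p}$.

**Theorem 1.** *Under (A.1), the parameters can be chosen so that, for all small $\epsilon$, every run with $\|\theta^0\|\le r_0$ stays in $\mathbb B(0,\rho)$ and satisfies $\min_{t\le T}\|\theta^t\|\le\epsilon$ whenever*
$$T\ge C\log^2(1/\epsilon)\quad\text{if } q\le2,\qquad\qquad T\ge C\epsilon^{-2(q-2)}\quad\text{if } q>2 .$$

The proof is in Appendix A.1. The second logarithm cannot be removed.

**Theorem 2.** *Let $f(x,y)=(x^2+y^4)^2+\Psi(\|\theta\|)$ and $\rho>0$. For all small $\epsilon$ and every schedule of length $T\le c\log^2(1/\epsilon)$, some $\theta^0\in\mathbb B(0,\rho)$ has $\min_{t\le T}\|\theta^t\|>\epsilon$.*

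The proof is in Appendix A.2. On the polynomial $(x^2+y^4)^2$ itself, the same run either misses the target or leaves the unit ball before reaching it. The optimal local rate for the example of [1] is therefore $\Theta(\log^2(1/\epsilon))$.

### 2.2 When $q>2$

**Theorem 3.** *For every $\alpha>0$ and $q>2$, there is a convex $C^2$ loss $f$ on $\mathbb R^2\times\mathbb R$ with the following properties.*

*(a) It satisfies (A.1) on the unit ball, and as $\theta\to0$,*
$$f(\theta)=(1+o(1))\big(|x_1|^k+|x_2|^k+|y|^p\big).$$

*(b) For all small $\epsilon$ and every schedule of length $T\le c\,\epsilon^{-(q-2)/40}$, some initialization has*
$$\|\theta^0\|\le6\epsilon\qquad\text{and}\qquad\min_{t\le T}\|\theta^t\|>\epsilon .$$

The proof is in Appendix A.3. Together with Theorem 1, it shows that the complexity under (A.1) is polylogarithmic exactly when $q\le2$, and is $\epsilon^{-\Theta(q-2)}$ otherwise.

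**On the threshold.** Progress at $\|y\|\approx r$ takes steps of size about $r^{2-p}$. A restart cheaply reduces $\|\nabla_xf\|$ to about $r^{p-q}$. The long step then moves $x$ by $r^{2-q}$, which stays bounded exactly when $q\le2$. For $q>2$, the gradient must first be reduced by a further power of $r$. Theorem 3 shows that no schedule can do this cheaply.

**On the construction.** Markov's polynomial inequality supplies a curvature at which a short schedule amplifies errors. That alone is insufficient, because a schedule can damp an error in advance, or let it grow and then remove it by a restart. We therefore use three coordinates:

- The flat coordinate is a clock that injects a tiny error at a chosen late time.
- One steep coordinate amplifies the error.
- The other steep coordinate stores it until the long step.

Related devices appear in recent lower bounds, where the arrival at a bend of a Huber function is timed [7, 11] and one-sided Huber terms are combined [9, 10].

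**On the scope.** The lower bounds concern the worst initialization, as do the uniform guarantees of [1]. By continuity, the bad initializations contain an open set. If $f$ is changed outside the unit ball, the bad run still either misses the target or first leaves that ball. The term $\Psi$ only prevents its return.

## 3 Statistical Rates for Predetermined Step-sizes

We now run GD on a sample loss $f_n$ and write $\theta_n^t$ for the iterates. We use the stability condition of [1].

**(A.2) (Stability)** For some $\gamma\in[0,\alpha]$, with probability at least $1-\delta$, we have $\|\nabla f_n(\theta)-\nabla f(\theta)\|\le\varepsilon(n,\delta)\|\theta\|^\gamma$ on $\mathbb B(0,\rho)$.

**Theorem 4.** *Assume (A.1) with $q\le2$, and (A.2) with $\varepsilon=\varepsilon(n,\delta)$ small. With probability at least $1-\delta$, restarted EGD satisfies*
$$\min_{t\le C\log^2(1/\varepsilon)}\|\theta_n^t\|\le C\varepsilon^{1/(p-1-\gamma)}\qquad\text{for all }\|\theta_n^0\|\le r_0 .$$

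The proof is in Appendix A.1. Setting $q=1$ in the radius gives the radius $\varepsilon^{1/(\alpha+1-\gamma)}$ of [1]. The schedule does not depend on $n$.

For $q>2$, take $f$ from Theorem 3 and observe $Y_i=\sqrt{f(\theta^*)}+\xi_i$, where $\theta^*=0$ and the $\xi_i$ are independent standard Gaussians. The least-squares loss $f_n(\theta)=\frac1n\sum_i(Y_i-\sqrt{f(\theta)})^2$ has expectation $f+1$.

**Corollary 1.** *In this model, every minimizer of $f_n$ has error $O_P(n^{-1/p})$. However, for fixed $\delta$ and large $n$, the following holds with probability at least $1-\delta$. Every schedule of length $T\le c\,n^{(q-2)/(80p)}$ has an initialization in the unit ball with $\min_{t\le T}\|\theta_n^t\|>n^{-1/(2p)}$.*

The proof is in Appendix B.2. The schedule may even be chosen after seeing the data.

## 4 Conclusion

Under (A.1), the exponential speed-up of EGD survives when the two orders of flatness differ by a factor of at most two, at the cost of restarts and one more logarithm. Beyond that factor, no predetermined schedule retains it. We have not determined the exact exponent between $(q-2)/40$ and $2(q-2)$. It also remains open whether the barrier holds for analytic losses, for negative step-sizes, or for random initialization.

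# Supplement

## A Proofs of Key Results

Fix $\epsilon<1$. A run is *alive at time $t$* if $\|\theta^s\|>\epsilon$ for all $s\le t$. Iterates depend continuously on the initialization. We often use the fact that if the image of a segment under a continuous real function contains a compact interval, then some subsegment maps exactly onto that interval.

Both lower bounds use the following lemma, proved in Appendix B.1.

**Lemma 1 (No return).** *Let $f=f_1+\Psi(\|\theta\|)$, where $\nabla f_1$ is continuous and has polynomial growth. Let $N$ be large and $T\le N$. Suppose that all runs from a segment $J$ are alive at time $t<T$. Suppose also that at time $t+1$, one has norm $b\ge N^3$ and another has norm at most $b/2$. Then some run from $J$ is alive at time $T$.*

### A.1 Proof of Theorems 1 and 4

Let $e=\nabla f_n-\nabla f$, with $e=0$ for Theorem 1. Put $D_s=\{|\theta|_q\le s\}$ and fix $s_0\le1$ with $D_{2^qs_0}\subset\mathbb B(0,\rho)$. For $s\le s_0$, apply convexity with displacements of length $s$ in $x$ and $s^{1/q}$ in $y$. This gives
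$$\|\nabla_xf\|\le Cs^{k-1},\qquad\|\nabla_yf\|\le Cs^{k-1/q}\qquad\text{on }D_s .$$

We choose constants in the order $K$ large, $a$ small, $\nu$ small, $\beta$ near 1, $M$ large, $r_0$ small. Below, $o(1)$ refers to $r\to0$.

**Claim.** If $\varepsilon\le\nu r^{p-1-\gamma}$ and stage $r$ starts with $\|x\|\le s_0$ and $\|y\|\le r$, then it ends with $\|x\|\le s_0$ and $\|y\|\le\beta r$.

**Short steps.** Let $Kr^q\le s\le s_0$, $\|x\|\le s$, $\|y\|\le2r$ and $\eta=as^{-\alpha}$. If $\|x\|\ge s/2$, then
$$\langle x,\nabla_xf\rangle\ge f(x,y)-f(0,y)\ge c_2(s/2)^k-c_1(2r)^p\ge cs^k,$$
so $\|x-\eta\nabla_xf\|^2\le(1-2ac+a^2C^2)s^2$. If $\|x\|<s/2$, then $\|x-\eta\nabla_xf\|\le3s/4$.

Since $\nabla_yf(x,0)=0$, we have $\nabla_yf(x,y)=Gy$ for a matrix $0\preceq G\preceq c_1s^\alpha I$. Hence $\|y-\eta\nabla_yf\|\le\|y\|$.

Because $\gamma\le\alpha$, the function $s^{-\alpha}\max\{s,r\}^\gamma$ is nonincreasing in $s$. Therefore $\eta\|e\|\le Cr^{2q-1}=o(r^q)$.

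Each short step thus yields $\|x\|\le\beta s$ and increases $\|y\|$ by at most $\eta\|e\|$. When noise is present, a stage has $O(\log(1/r))$ steps. So throughout part 2 of the stage,
$$\|x\|\le Kr^q,\qquad\|y\|\le(1+o(1))r. \tag{2}$$

**The gradient after part 2.** These iterates lie in the convex set $D_{Kr^q}$, where $0\preceq\nabla^2f\preceq I/\eta$. Consecutive iterates $\theta,\theta'$ therefore satisfy
$$f(\theta')\le f(\theta)-\tfrac\eta2\|\nabla f(\theta)\|^2+\tfrac\eta2\|e\|^2,\qquad\|\nabla f(\theta')\|\le\|\nabla f(\theta)\|+\|e\| .$$
Let $m$ be the length of part 2. Summing the first inequality and then using the second bounds the final gradient by $Cr^{p-q}/\sqrt m+(m+1)\max\|e\|$. When noise is present, $m$ is constant and $\|e\|\le Cr^{p-1}=o(r^{p-q})$. For large $M$ we obtain
$$\|\nabla f\|\le\nu r^{p-\min\{q,2\}}. \tag{3}$$

**The long step.** Now let $\eta=ar^{2-p}$. If $\|y\|\ge r/2$, convexity, (2) and (3) give
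$$\langle y,\nabla_yf\rangle\ge f-\langle x,\nabla_xf\rangle\ge c_2(r/2)^p-K\nu r^p\ge cr^p .$$
Also $\|\nabla_yf\|\le Cr^{p-1}$ and $\eta\|e\|\le Ca\nu r$. The same two-case calculation as for $x$ gives $\|y'\|\le\beta r$. Finally, $\|x'\|\le Kr^q+a\nu+Ca\nu r\le s_0$. This proves the claim.

By (2), stage $r$ contains an iterate of norm at most $2r$. Its length is $O(\log(1/r)+r^{-2(q-2)_+})$. Summing down to $r\asymp\epsilon$ proves Theorem 1. Summing down to $r\asymp\varepsilon^{1/(p-1-\gamma)}$ proves Theorem 4. ∎

### A.2 Proof of Theorem 2

Put $r=\epsilon^{1/16}$, $L=\log(1/r)$ and $N=\lceil L^2\rceil$. Assume that $T\le N$ and that no run from $\mathbb B(0,\rho)$ is alive at time $T$. We show that $T\ge cL^2$. In the unit ball the update is
$$x'=x\big(1-4\eta(x^2+y^4)\big),\qquad y'=y\big(1-8\eta y^2(x^2+y^4)\big).$$
Let $\tau$ be the first index with $\eta_\tau>r^{-84}$, or $\tau=T$ if there is none. Call a step $t<\tau$ *long* if $\eta_t\ge r^{-65}$.

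**Step 1: there are at least $L/4$ long steps.** Suppose not. On the axis $x=0$, we construct nested segments of runs alive at time $t$ on which $|y_t|$ ranges exactly over $[2\epsilon,A_t]$, starting from $A_0=r^{11}$.

For $t<\tau$, the update sends $2\epsilon$ into $[0,2\epsilon]$. We may therefore take $A_{t+1}=\min\{r^{11},\max|y_{t+1}|\}$. Evaluating the update at $A_t$ and $A_t/2$ gives $A_{t+1}\ge A_t/4$. If the step is not long, then $A_{t+1}\ge(1-8r)A_t$. Hence $A_t\ge r^{11.5}$ for all $t\le\tau$.

If $\tau=T$, these runs are alive at time $T$. Otherwise, step $\tau$ sends $A_\tau$ to norm at least $r^{-3}$, and sends $A_\tau/2$ to less than half that norm, so Lemma 1 applies. Both cases contradict our assumption.

**Step 2: each long step costs $cL$ steps.** Put $D_t=|1-\eta_t\lambda|$. For $\lambda$ uniform on $[4r^{60},8r^{60}]$, we have $\mathbb P(D_t\le s)\le Cs$, uniformly in $\eta_t$. So we can fix $\lambda$ in this interval such that
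$$D_t\ge\sqrt r\ \text{ for all }t<\tau,\qquad\sum_{t<\tau}\big(\log(1/D_t)\big)_+\le CT. \tag{4}$$

Let $y_0=(\lambda/4)^{1/4}\in[r^{15},2r^{15}]$. We construct nested segments $J_t$ of initializations $(x_0,y_0)$, each with endpoint $(0,y_0)$. On $J_t$, the value $|x_t|$ ranges exactly over an interval $[0,B_t]\subset[0,r]$, and $y_s=y_0(1+O(r))$ for $s\le t$. We start from $B_0=r$.

The runs from $J_t$ are alive at time $t$, and the one on the axis stays in the unit ball at time $t+1$. Lemma 1 therefore forces $|x_{t+1}|\le N^3$ on $J_t$, whence
$$\eta_t|x_t|^3\le N^3. \tag{5}$$
It follows that $\eta_tx_t^2\le N^2r^{-28}$. The relative change in $y$ is then $O(N^2r^2)$ per step, and $O(r)$ in total. Set $B_{t+1}=\min\{r,\max_{J_t}|x_{t+1}|\}$, and cut $J_t$ at the first point where this value is attained. This completes the construction.

By (4), $1-4\eta_ty_t^4=(1-\eta_t\lambda)(1+O(\sqrt r))$. Evaluating the update at $|x_t|=B_t$ and $B_t/2$ gives
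$$B_{t+1}\ge\min\{r,\ D_tB_t/4\}.$$
Thus $B_{t+1}/B_t\ge\min\{1,D_t\}/4$ at every step. At a long step, $D_t\ge r^{-5}$ and (5) gives $B_t\le r^{21}$, so $B_{t+1}/B_t\ge r^{-4}$. Since $B_\tau\le B_0$, taking logarithms and using Step 1 and (4) gives $L^2\le CT$. ∎

### A.3 Proof of Theorem 3

#### A.3.1 Construction of the loss

Start from $f_0=|x_1|^k+|x_2|^k+|y|^p$. For each sufficiently small dyadic number $r$, we modify $f_0$ on boxes inside the slab $r\le y\le2r$. Put
$$N=\lfloor r^{-(q-2)/40}\rfloor,\qquad\Delta=N^{-10}r^p,\qquad X=\Delta^{1/k}\le r^q,\qquad Y=N^{-5}r .$$

A *box* with center $(0,y_*)$ is the set of points $x=X(z,w)$, $y=y_*+Yu$ with $(z,w,u)\in U=[-4,4]^3$. The slab holds $\lfloor N^5/8\rfloor$ boxes with disjoint interiors. Let $\ell$ be the tangent line to $y^p$ at $y_*$, with slope $\ell'\asymp r^{p-1}$. On the box,
$$f_0=\ell(y)+\Delta g,\qquad g=|z|^k+|w|^k+g_0(u),$$
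where $g_0(0)=g_0'(0)=0$ and $2\le g_0''\le C$.

Let $\psi(s)=\frac13(s-\frac18)_+^3$. Fix a smooth function $B:\mathbb R\to[0,1]$ that vanishes outside $(-\frac14,\frac14)$, has $B(0)=1$, and is nonincreasing on $[0,\infty)$. Define
$$\phi=\frac\lambda2z^2+\frac\mu2w^2+\frac12u^2+N^{-6}\big[\psi(z-\kappa w)+\psi(-z-\kappa w)\big]-v^3B(u/v)\,z .$$
For $\lambda,\mu,\kappa,v\in(0,1]$, an absolute constant $C_0$ bounds $\phi$ and its first two derivatives on $U$. In each box we take
$$v=\frac{C_0X^2\ell'}{\Delta Y}.$$
Then $cr^{2q-2}\le v\le CN^{15}r^{2q-2}$. Hence $N^{-A}\le v\le N^{-2}$ for an integer $A$ depending only on $q$.

Put $m=3A+3$, a constant. Assign one box to each triple
$$\lambda\in\Big\{\frac i{N^3}:1\le i\le N^3\Big\},\quad\mu\in\Big\{\frac{iN^{-5}}{m+1}:1\le i\le m+1\Big\},\quad\kappa\in\{2^{-i}:0\le i\le N\}.$$
There are enough boxes when $N$ is large.

Each $\phi$ is convex on $U$. Indeed, the $\psi$ terms and $\mu w^2/2$ are convex. The remaining terms have a Hessian in $(z,u)$ with diagonal entries $\lambda\ge N^{-3}$ and $1-O(v)$, and off-diagonal entry $O(v^2)$.

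We glue with the standard regularized maximum $\mathcal M(s,t)=\frac12(s+t+\chi(s-t))$, where $\chi$ is smooth and convex with $\chi(s)=|s|$ for $|s|\ge1$. It is convex and nondecreasing in each argument, and it equals $\max\{s,t\}$ when $|s-t|\ge1$. On each box set
$$f_1=\ell(y)+\Delta\,\mathcal M(g,\ 4+\phi/C_0),$$
and set $f_1=f_0$ elsewhere. If one of $|z|,|w|,|u|$ is at least 3, then $g\ge9$ and $f_1=f_0$, so the pieces fit together. Finally, let $f=f_1+\Psi(\|\theta\|)$.

On a box, $f_1$ is convex and $0\le f_1-f_0\le CN^{-10}f_0$. Its gradient is $O(r^{p-q})=o(r)$, and its Hessian is $O(\Delta/X^2+\Delta/Y^2)=O(r^{q\alpha})$. The boxes avoid the plane $y=0$ and accumulate only at the origin. So $f$ is convex and $C^2$ everywhere, and (a) holds.

#### A.3.2 A large gradient survives every short schedule

The *core* of a box is the set where $|z|\le\frac23$, $|w|\le1/N$ and $|u|\le5/N$. There $g\le2$, so $f=\ell+\Delta(4+\phi/C_0)$. With $h_t=\eta_t\Delta/(C_0X^2)$, a step taken from the core reads
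$$(z,w)_{t+1}=(z,w)_t-h_t\nabla_{z,w}\phi,\qquad u_t-u_{t+1}\in[\tfrac12h_tv,\ 2h_tv].$$
The second relation holds because $\Delta/Y\le N^{-5}\ell'$. Define
$$H=\frac{N^{-2}Y}{p(2r)^{p-1}}\asymp N^{-7}r^{2-p}.$$
If $\eta_t\le H$, then $h_tv\le N^{-2}$ in every box, and $h_t\le N^A$. At most $N$ such steps move $u$ by at most $2/N$ in total.

**Lemma 2.** *Let $\tau\le N-2$ and $\eta_t\le H$ for all $t<\tau$. There is a segment of initializations whose runs stay in the core of one box through time $\tau$. At time $\tau$, one of these runs has $\nabla_xf=0$, and another has $\|\nabla_xf\|\ge cN^{-22}r^{p-q}$.*

*Proof.* Call a step $t<\tau$ *long* if $h_t\ge N^3$. If there are at most $m$ long steps, put $t_0=0$. Otherwise let $t_0-1$ be the $(m+1)$-st long step counted from the end, so that exactly $m$ long steps lie in $[t_0,\tau)$.

**Step 1: choice of $\lambda$.** For $t_0\le t\le\tau$, put
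$$P_t(\lambda)=\prod_{t_0\le s<t}(1-h_s\lambda),\qquad R(\lambda)=\lambda(1-\lambda)P_\tau(\lambda).$$
Markov's inequality [12, Section 5.1] states that a polynomial $S$ of degree at most $N$ satisfies $\|S'\|_\infty\le2N^2\|S\|_\infty$, with norms taken on $[0,1]$. It gives a grid value $\lambda$ with $|R(\lambda)|\ge\|R\|_\infty/2$. It also shows that this $\lambda$ is at distance at least $1/(4N^2)$ from every root of $R$ in $[0,1]$. Since 0 and 1 are roots, the same holds for all roots. Thus
$$\lambda\ge\frac1{4N^2},\qquad|1-h_t\lambda|\ge\frac{h_t}{4N^2}\quad(t_0\le t<\tau). \tag{6}$$

Suppose $t_0>0$. All $h_t$ are nonnegative, so the coefficient of $\lambda^{m+1}$ in $R$ has modulus at least $N^{3m}$. Applying Markov's inequality $m+1$ times gives $N^{3m}\le(2N^2)^{m+1}\|R\|_\infty$. Therefore
$$|P_\tau(\lambda)|\ge N^{m-3}\ge v^{-3}\qquad\text{if }t_0>0. \tag{7}$$

Define a reference trajectory
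$$\bar z_t=\frac{a\,P_t(\lambda)}{\max_{t_0\le s\le\tau}|P_s(\lambda)|},$$
choosing $a\in[\frac13,\frac12]$ so that
$$\big||\bar z_t|-\tfrac18\big|\ge N^{-2}\qquad(t_0\le t\le\tau). \tag{8}$$
This is possible because each $t$ excludes a set of values $a$ of length $O(N^{-2})$.

**Step 2: choice of $\mu$ and $\kappa$.** Put $\pi_t=h_t\psi'(|\bar z_t|)\ge0$, and define
$$Q(\mu)=\sum_{t_0\le t<\tau}\pi_t\prod_{\substack{t<s<\tau\\ s\text{ long}}}(1-h_s\mu),\qquad W=Q(-N^{-5}).$$
For $0\le\mu\le N^{-5}$, the moduli of the terms of $Q(\mu)$ sum to at most $W$. Also
$$\sum_t\pi_t\le W\le N(1+N^A)^{m+1}\le2^N .$$

The degree of $Q$ is at most $m$. Lagrange interpolation at the $m+1$ grid values of $\mu$, evaluated at $-N^{-5}$, gives one grid value with
$$|Q(\mu)|\ge c_mW, \tag{9}$$
where $c_m>0$ depends only on $m$. Take $\kappa=1$ if $W\le1$. Otherwise take the grid value with $\frac12<\kappa W\le1$. From now on we work in the box of $(\lambda,\mu,\kappa)$.

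**Step 3: injecting the error.** We find a segment of initializations whose runs stay in the core through time $t_0$ and satisfy
$$z_{t_0}=\sigma\bar z_{t_0},\qquad w_{t_0}=0,\qquad u_{t_0}<-v/4, \tag{10}$$
with $\sigma$ ranging exactly over $[0,1]$. If $t_0=0$, use the points $(\sigma\bar z_0,0,-1/N)$.

Otherwise put $s=t_0-1$ and start from $(0,0,u_0)$ with $u_0\in[0,3/N]$. The coordinates $z,w$ stay exactly zero until $u$ falls below $v/4$. The steps $h_t$ that both begin and end with $u\in[0,v/4]$ sum to at most $\frac12$. During these steps,
$$z_{t+1}=(1-h_t\lambda)z_t+h_tv^3B(u_t/v),$$
and $B(u_t/v)$ is nondecreasing in $t$. So as long as $u_0,\dots,u_t\ge0$, the run is in the core, with
$$w_t=0,\qquad0\le z_t\le\tfrac12v^3B(u_t/v).$$

Lower $u_0$ continuously from $3/N$. Initially $u_s\ge1/N>v$, and $u_s$ reaches zero no later than when $u_0=0$. Restrict to a segment along which $u_s$ passes from $v/4$ to this first zero, staying in $[0,v/4]$. On this segment the long step $s$ gives $u_{t_0}<-v/4$, $w_{t_0}=0$, and
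$$z_{t_0}=z_s+h_s\big(v^3B(u_s/v)-\lambda z_s\big)\ge\tfrac12h_sv^3B(u_s/v).$$
Thus $z_{t_0}$ is zero at one end and at least $v^3$ at the other. By (7), $\bar z_{t_0}\le v^3$, so a subsegment satisfies (10).

**Step 4: following the runs.** From time $t_0$ on, the term containing $B$ vanishes, because $u$ never increases. We show by induction that, for $t_0\le t\le\tau$,
$$z_t=\sigma\bar z_t\big(1+O(N^{-3})\big),\qquad|w_t|\le2N^{-6}. \tag{11}$$
These bounds keep the runs in the core.

While (11) holds, at most one $\psi$ term is active, and only if $|z_t|\ge\frac19$. The updates are therefore
$$z_{t+1}=\big(1-h_t(\lambda+O(N^{-6}))\big)z_t,$$
$$w_{t+1}=(1-h_t\mu)w_t+\kappa N^{-6}h_t\psi'(|z_t|-\kappa w_t).$$
By (6), the factor multiplying $z_t$ equals $(1-h_t\lambda)(1+O(N^{-4}))$. Multiplying at most $N$ such factors proves the first part of (11).

By (8) and (11), we have $0\le h_t\psi'(|z_t|-\kappa w_t)\le\pi_t(1+O(1/N))$. For $\sigma=1$ this quantity equals $\pi_t(1+O(1/N))$. The factors $1-h_t\mu$ from steps that are not long lie in $[0,1]$, and their product is at least $1-1/N$. Hence $|w_t|\le2\kappa N^{-6}W\le2N^{-6}$, which completes the induction.

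For $\sigma=1$, the same estimates give
$$w_\tau=\kappa N^{-6}\big(Q(\mu)+O(W/N)\big). \tag{12}$$

**Step 5: the final gradient.** The run with $\sigma=0$ ends with $z=w=0$ and $\nabla_xf=0$. Now take $\sigma=1$.

If $|\bar z_\tau|>\frac18$, then $|\partial_z\phi|\ge\lambda|z_\tau|\ge cN^{-2}$, because the contribution of $\psi$ has the sign of $z_\tau$.

Otherwise, $|\bar z_t|$ falls from $a\ge\frac13$ to below $\frac14$ by time $\tau$. Since $|\bar z_{t+1}-\bar z_t|\le h_t$, the steps taken while $|\bar z_t|\ge\frac14$ sum to at least $\frac1{12}$. Each of them has $\psi'(|\bar z_t|)\ge\frac1{64}$, so $W\ge\frac1{768}$ and $\kappa W\ge\frac1{768}$. By (9) and (12), $|w_\tau|\ge cN^{-6}$. By (8) and (11), both $\psi$ terms are inactive at time $\tau$. Hence $|\partial_w\phi|=\mu|w_\tau|\ge cN^{-11}$.

In both cases $\|\nabla_{z,w}\phi\|\ge N^{-12}$ for large $N$. Multiplying by $\Delta/(C_0X)\ge cN^{-10}r^{p-q}$ proves the lemma. ∎

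#### A.3.3 Proof of part (b)

Choose a dyadic $r\in(\epsilon,2\epsilon]$. If the constant $c$ in the theorem is small, then $T\le N-2$. Let $\tau$ be the first index with $\eta_\tau>H$, or $\tau=T$ if there is none. The runs of Lemma 2 satisfy $r\le\|\theta^t\|\le3r$ for $t\le\tau$. If $\tau=T$, we are done.

Otherwise, step $\tau$ sends the run with the large gradient to a point of norm
$$b\ge c\,\eta_\tau N^{-22}r^{p-q}-3r\ge c'N^{-29}r^{2-q}-3r\ge N^3,$$
since $r^{2-q}\ge N^{40}$. It sends the run with $\nabla_xf=0$ to a point of norm at most $C\eta_\tau r^{p-1}+3r$. This is below $b/2$, because $N^{22}r^{q-1}\to0$. Lemma 1 now gives a run that is alive at time $T$. ∎

## B Auxiliary Results

### B.1 Proof of Lemma 1

Far from the origin, $\|\nabla f(\theta)\|=(1+o(1))e^{\|\theta\|}$. Put $D=b/(6N+6)\ge\sqrt b$. By the pigeonhole principle, $[b/2,b]$ contains an interval $(l,l+3D)$ that contains none of the numbers $\log(1/\eta_s)$. Pass to a subsegment on which $\|\theta^{t+1}\|$ ranges exactly over $[l+D,l+2D]$.

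Every remaining step satisfies either $\eta_s\le e^{-l-3D}$ or $\eta_s\ge e^{-l}$. Until a step of the second kind occurs, each step moves these runs by at most $2e^{1-D}$, for a total of at most 1. If no such step occurs, the runs are alive at time $T$.

Otherwise, at the first such step $s$, we have $\eta_se^{\|\theta^s\|}\ge e^{D-1}\ge10b$ on every run. Hence $\|\theta^{s+1}\|$ is within a factor 2 of $\eta_se^{\|\theta^s\|}$. All the new norms exceed $b$, and two of them have ratio at least $e^{D-2}/4\ge2$. The hypothesis of the lemma thus holds again at a later time. Since $T$ is finite, repeating the argument proves the lemma. ∎

### B.2 Proof of Corollary 1

Let $\bar\xi$ be the mean of the $\xi_i$. Up to an additive constant, $f_n=(\sqrt f-\bar\xi)^2$. Every minimizer therefore has $f\le\bar\xi^2$, and hence norm $O_P(n^{-1/p})$.

Away from the origin, $\nabla f_n=\omega\nabla f$ with the continuous factor $\omega=1-\bar\xi/\sqrt f$. Take $\epsilon=n^{-1/(2p)}$, and take $r$ and $N$ as in Appendix A.3.3. With probability at least $1-\delta$, we have $|\bar\xi|\le\sqrt{2\log(2/\delta)}\,\epsilon^p$. On this event, for large $n$,
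$$|\omega(\theta)-1|\le C_\delta r^{p/2}\le N^{-6}\qquad\text{whenever }\|\theta\|\ge\epsilon .$$

Repeat the proof of Theorem 3 with each step multiplied by $\omega(\theta^t)$, keeping the same choice of $\lambda,\mu,\kappa$.

- The bounds on the speed of $u$ still hold, and Step 3 applies to the steps $h_t\omega$.
- In Step 4, the change in the update of $z$ is absorbed by its $O(N^{-6})$ term.
- Each factor $1-h_t\mu$ changes by at most $N^{-6}(1+h_tN^{-5})$, and each forcing term changes by a factor $1+O(N^{-6})$. These changes are absorbed in (11) and (12).
- Appendix A.3.3 and Lemma 1 are unaffected by a factor $1+o(1)$ in the gradient.

Hence some run is alive at time $T$ whenever $T\le c\,\epsilon^{-(q-2)/40}=c\,n^{(q-2)/(80p)}$. ∎
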